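# Interpolation as a Nearly Optimal Test of Complete Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study tests of the hypothesis that a random vector $\vec Y$ equals $f(X)$ for some $f$ in a given class, when the distribution of $X$ is unknown and unrestricted. The interpolation test rejects when no member of the class fits the sample exactly. Suppose that some test detects an alternative from $n$ observations, and still does so under a fixed positive fraction of contamination. We prove, for every class and every alternative, that the interpolation test then needs only $O(n\log n)$ observations. The bound is sharp, and we also find its exact order as the fraction tends to zero. For $\beta$-Hölder functions on the $p$-dimensional cube, noise of size $s$ is detected from $O(s^{-p/(\beta+\min(\beta,1))})$ observations, which is optimal up to logarithmic factors.

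**MSC:** 62G10; 62H20; 62C20

**Keywords:** complete dependence; measure of complete dependence; interpolation; minimax test; moment matching

## 1. Introduction

How many observations are needed to discover that a random vector $\vec Y$ is not a function of a predictor $X$? Measures of complete dependence were designed with this kind of question in mind. The measure of Dette, Siburg and Stoimenov [1] was extended to response vectors in [2], and Kinon [3] studied a kernel estimator of the extension. Rank and nearest neighbor estimators [4–6] and efficient estimators [7] are also available. Estimation does not settle the question, however. The smoothness assumption in [3] excludes complete dependence. Moreover, completely dependent distributions can imitate independence (see [8]), so one has to say which functions are allowed.

We therefore fix a class $\mathcal F$ and test whether $\vec Y=f(X)$ for some $f\in\mathcal F$, assuming nothing about the distribution of $X$. The simplest procedure, which we call the *interpolation test*, rejects when no member of $\mathcal F$ passes through all the observations. It never rejects a true hypothesis, but it ignores all evidence short of a contradiction.

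If another test succeeds with $n$ observations, a resampling argument of Goldreich and Ron [9] and Müller, Luo and Barber [10] shows that interpolation succeeds with $O(n^2)$. To our knowledge, no better bound is known for general classes. Nearly tight lower bounds were obtained in [11] for classes with a strong shattering property.

We replace $n^2$ by $n\log n$, for every class and every alternative, provided that the competing test keeps its power under a fixed fraction of contamination. Minimax tests for the usual separations have this property automatically. We also prove that the bound cannot be improved. For convex symmetric classes, it reduces the minimax problem to counting how many random signs the class can fit (Section 3).

We carry out this count for Hölder classes in Section 4. This gives the minimax exponent for testing complete dependence against alternatives separated by the measure of [2, 3], when the responses have bounded marginal densities. The next section contains the definitions, and the technical claims are proved in the appendix.

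## 2. Preliminaries

Write $\mathbb I=[0,1]$, $\mathsf d_z$ for the unit mass at $z$, and $\mathrm{TV}$ for total variation distance. Vectors are compared coordinatewise. The letters $c,C$ denote positive constants that may change between occurrences.

The predictor $X$ takes values in a standard Borel space, $\vec Y$ takes values in $\mathbb R^d$, and $P$ is their joint distribution. Let $\vec Y'$ be a conditionally independent copy of $\vec Y$ given $X$, and put
$$W=\max_i|Y_i-Y_i'|.$$

Let $G_i$ be the distribution function of $Y_i$ and $\tilde G$ the product of the marginal distributions. Define
$$\Delta(P)=\int \mathbb E\operatorname{Var}\big(1_{\{\vec Y\le\vec y\}}\mid X\big)\,d\tilde G(\vec y),\qquad \Delta_0(P)=\int \operatorname{Var}\big(1_{\{\vec Y\le\vec y\}}\big)\,d\tilde G(\vec y).$$
When the $G_i$ are continuous, $\delta=1-\Delta/\Delta_0$ is the measure of [2, 3], written for a general predictor (see also [6]). It equals $0$ exactly under independence and $1$ exactly when $\vec Y$ is a function of $X$. In this case, with $V_i=G_i(Y_i)$ and $V_i'=G_i(Y_i')$,
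$$\Delta=\frac12\,\mathbb E\int_{\mathbb I^d}\big|1_{\{\vec V\le\vec v\}}-1_{\{\vec V'\le\vec v\}}\big|\,d\vec v,\qquad c_d\le\Delta_0\le\frac14 .\tag{2.1}$$
The lower bound holds because $\frac12\le P(\vec V\le\vec v)\le1-\frac1{4d}$ for $\vec v\in[1-\frac1{2d},1-\frac1{4d}]^d$.

Let $\mathcal F$ be a class of measurable functions. The null hypothesis $\mathcal P_0$ consists of all distributions under which $\vec Y=f(X)$ almost surely for some $f\in\mathcal F$. A test, possibly randomized, *detects* a set $\mathcal A$ of distributions if its rejection probability is at most $1/4$ throughout $\mathcal P_0$ and at least $3/4$ throughout $\mathcal A$.

A sample is *interpolable* if it lies on the graph of a member of $\mathcal F$. We assume that this event is measurable. Let $\pi_m(P)$ be its probability for $m$ independent observations from $P$, and put
$$m(P)=\min\{m:\pi_m(P)\le1/2\},$$
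with $\min\emptyset=\infty$. Splitting a sample into blocks gives
$$\pi_{jm}(P)\le\pi_m(P)^j .\tag{2.2}$$
Thus $m(P)$ is, within a factor two, the sample size at which the interpolation test detects $P$. In our notation, the resampling argument gives the following.

**Theorem 2.1.** (cf. [9, 10]) *If some test on $n$ observations detects $\{P\}$, then $m(P)\le Cn^2$.*

Two elementary facts will be used repeatedly.

1. A binomial variable whose mean is at least an integer $k$ is at least $k$ with probability at least $1/2$.
2. (Birthday bounds.) The probability that $j$ independent draws from a distribution on $B$ points are distinct is at most $e^{-j(j-1)/(2B)}$. For the uniform distribution it is at least $1-j^2/(2B)$.

## 3. Main Results

For $0\le\eta\le1/2$, let
$$\mathcal N_\eta(P)=\{(1-\eta)P+\eta P_1: P_1\text{ is any distribution}\},\qquad H_\eta(n)=\frac{n^2\log(2+\eta n)}{1+\eta n}.$$
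The quantity $H_\eta(n)$ has order $n^2$ when $\eta\le1/n$, and order $n\log n$ when $\eta>0$ is fixed. Constants in this section are absolute unless they carry a subscript.

**Theorem 3.1.** *For every class $\mathcal F$, every distribution $P$ and every $\eta\in[0,1/2]$, the following hold.*

1. *If $m(P)<\infty$, the interpolation test on $10\,m(P)$ observations detects $\mathcal N_\eta(P)$.*
2. *If any test on $n$ observations detects $\mathcal N_\eta(P)$, then $m(P)\le CH_\eta(n)$.*

*Proof.* Let $Q\in\mathcal N_\eta(P)$. Since $Q\ge P/2$, an observation from $Q$ can be generated by tossing a fair coin and drawing from $P$ on heads. Among $2m(P)$ tosses there are at least $m(P)$ heads with probability at least $1/2$. Hence $\pi_{2m(P)}(Q)\le3/4$, and (1) follows from (2.2) because $(3/4)^5<1/4$.

For (2), let $m=\lceil CH_\eta(n)\rceil$ with $C$ large. We claim that there are random distributions $Q_0,Q_1$ such that $Q_0$ is supported on $m$ independent draws from $P$, $Q_1$ belongs to $\mathcal N_\eta(P)$, and
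$$\mathrm{TV}\big(\mathbb EQ_0^{\otimes n},\mathbb EQ_1^{\otimes n}\big)\le1/8 .$$
This is Claim 1 of the appendix.

With probability $\pi_m(P)$ the $m$ draws are interpolable, and then $Q_0\in\mathcal P_0$. The average rejection probability under $Q_0$ is therefore at most $1-\frac34\pi_m(P)$. Under $Q_1$ it is at least $\frac34$. Consequently
$$\tfrac34-\tfrac18\le1-\tfrac34\pi_m(P),$$
which says that $\pi_m(P)\le1/2$. ∎

Claim 1 uses moment matching for Poisson mixtures, a method developed for support size estimation [12, 13]. Reductions from such problems have been used for particular targets in [11, 14]. Here the atoms are drawn from the alternative itself, and the unseen mass is $P$. This is why no property of $\mathcal F$ is needed.

Neither part of Theorem 3.1 can be improved.

**Theorem 3.2.** *There is $n_0$ such that, for all $n\ge n_0$ and $\eta\in[0,1/2]$:*

1. *for some $\mathcal F$ and $P$, we have $m(P)\le n$ and no test on fewer than $cn$ observations detects $\{P\}$;*
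2. *for some $\mathcal F$ and $P$, we have $m(P)\ge cH_\eta(n)$ and a test on $n$ observations detects $\mathcal N_\eta(P)$.*

*Proof.* For (1), let $X$ be uniform on $B$ points, let $Y$ be an independent random sign, and let $\mathcal F$ contain all functions. The birthday bound and (2.2) give $m(P)\le C\sqrt B$. A uniformly random sign-valued function produces the same observations as $P$ until a value of $X$ is repeated. With fewer than $\sqrt B$ observations, a repetition has probability less than $1/2$. Take $B$ to be a small multiple of $n^2$.

For (2), let $P$ be uniform on $\mathbb I^2$ and let $\mathcal F$ consist of the functions with at most $M$ values, so that $m(P)=M+1$. We use a polynomial statistic of the type in [13]. Increasing $\eta$ if necessary, we may assume that $\eta n$ exceeds a large constant. This changes $H_\eta(n)$ by a bounded factor. Put
$$N=n/2,\qquad k=\lfloor\tfrac14\log(\eta n)\rfloor,\qquad r=2k+1,\qquad M=\lfloor10^{-4}rN/\eta\rfloor .$$
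Use a Poisson number of observations with mean $N$. This number exceeds $n$ with probability at most $2/n$. Let $T_y$ count the responses equal to $y$, and define
$$S=\sum_y g(T_y),\qquad g(j)=j-\frac1r\Big(1-\binom kj(-2)^j\Big).$$

Since $g(0)=g(1)=0$, only atoms of the distribution of $Y$ contribute, and they do so independently. By Claim 2, an atom with expected count $\lambda$ contributes a mean $\psi(\lambda)$ satisfying
$$\max\Big\{\lambda-\frac2r,\ \frac{\lambda\min(1,r\lambda)}{256}\Big\}\le\psi(\lambda)\le\lambda,\tag{3.1}$$
and $\operatorname{Var}S\le C9^k\,\mathbb ES$.

On $\mathcal N_\eta(P)$ the atoms have total mass at most $\eta$, so $\mathbb ES\le\eta N$. On $\mathcal P_0$ there are at most $M$ atoms, and those with $\lambda\ge N/(2M)$ carry at least half of the mass. Hence
$$\mathbb ES\ge\max\Big\{N-\frac{2M}r,\ \frac N{512}\min\Big(1,\frac{rN}{2M}\Big)\Big\}\ge\frac32\eta N,$$
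where the first term is used if $rN/M\ge8$ and the second otherwise.

Reject when $S<\frac54\eta N$. By Chebyshev's inequality, both error probabilities are at most $C9^k/(\eta n)+2/n$. This is below $1/4$ because $9^k\le(\eta n)^{0.55}$. Finally, $M+1\ge cH_\eta(n)$. ∎

Contamination does not appear in the minimax form of the result.

**Corollary 3.3.** *Let $D$ be a nonnegative functional. Suppose that, for some $\eta\in(0,1/2]$, we have $D(Q)\ge D(P)/2$ whenever $Q\in\mathcal N_\eta(P)$. If any test on $n$ observations detects $\{D\ge\epsilon\}$, then the interpolation test on $C\eta^{-1}n\log(2n)$ observations detects $\{D\ge2\epsilon\}$.*

*Proof.* If $D(P)\ge2\epsilon$, then $\mathcal N_\eta(P)\subset\{D\ge\epsilon\}$. Apply Theorem 3.1(2) and (2.2). ∎

The hypothesis holds with $\eta=1/2$ for every infimum of expected nonnegative losses. Examples are the residual variance, any Bayes risk, and the distance $\inf_{f\in\mathcal F}P(\vec Y\ne f(X))$. It also holds for $\Delta$, with $\eta=1/(2d+2)$. Indeed, the integrand of $\Delta$ is a residual variance and each marginal of $Q$ dominates $1-\eta$ times that of $P$, so $\Delta(Q)\ge(1-\eta)^{d+1}\Delta(P)$.

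The same construction applies to estimation. Let $P_m$ be the empirical distribution of $m$ observations.

**Corollary 3.4.** *Let $\mathcal F$ be countable, let $\mathcal L$ be a measurable loss with values in $\mathbb I$, and put $R(P)=\inf_{f\in\mathcal F}\mathbb E\,\mathcal L(\vec Y,f(X))$. Suppose that some estimator of $R$ from $n$ observations has mean absolute error at most $\epsilon$ at every distribution. Then, for $0<\kappa\le1/2$, $m\ge C_\kappa n\log(2n)$ and every $P$,*
$$\mathbb E|R(P_m)-R(P)|\le2\epsilon+3\kappa .$$

*Proof.* We may assume that the estimator takes values in $\mathbb I$. Take $Q_0,Q_1$ from Claim 1 with $\eta=\kappa$. Then $\mathbb ER(Q_1)-\mathbb ER(Q_0)\le2\epsilon+\kappa$ and $R(Q_1)\ge R(P)-\kappa$.

Given its $m$ support points, $Q_0$ has mean $P_m$. As $R$ is concave, $\mathbb ER(Q_0)\le\mathbb ER(P_m)\le R(P)$. The bias of $R(P_m)$ is thus at most $2\epsilon+2\kappa$ in absolute value. Its variance is at most $1/m\le\kappa^2$ by the Efron–Stein inequality. ∎

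We next identify the hardest alternatives for convex classes. Let $\mathcal H$ be a nonempty convex class of real functions with $\mathcal H=-\mathcal H$, and let $\mathcal F=\mathcal H^d$. In the spirit of Cover [15], define the *capacity* of $\mathcal H$ by
$$K(s)=\sup_\mu\, m\big(\mu\otimes\mathrm{Unif}\{-s,s\}\big),$$
where $\mu$ ranges over all distributions of $X$ and interpolation is by $\mathcal H$.

Say that $P$ has *noise of size $s$* if $P(\max_i|Y_i-g_i(X)|\ge s)\ge1/4$ for all measurable $g_1,\dots,g_d$. Let $N(s)$ be the least sample size at which some test detects the set of these distributions.

**Theorem 3.5.** *For such a class $\mathcal H$, if $P(W\ge s)>0$, then*
$$m(P)\le\frac{22\,d\,K(s/2)}{P(W\ge s)}.\tag{3.2}$$
*Moreover, $N(s)\le176\,d\,K(s/2)$ and $K(s)\le CN(s)\log(2N(s))$.*

*Proof.* By passing to one coordinate, it suffices to prove (3.2) for $d=1$. Assume $K(s/2)<\infty$, and put $q=P(W\ge s)$ and $r=\lceil K(s/2)/q\rceil$. Draw $r$ independent triples $(X_i,Y_i,Y_i')$. If both $(X_i,Y_i)_i$ and $(X_i,Y_i')_i$ are interpolable, so is $(X_i,(Y_i-Y_i')/2)_i$. The last sample has the distribution of $(X_i,\sigma_iW_i/2)_i$ with independent random signs $\sigma_i$. It fails to be interpolable with probability at most $2(1-\pi_r(P))$.

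We now use the argument behind Kahane's contraction principle. Condition on all $(X_i,W_i)$, and list $I=\{i:W_i\ge s\}$ in order of increasing $W_i$. The set $E=\{(f(X_i))_{i\in I}:f\in\mathcal H\}$ is convex and contains $0$. Let $S_j$ be the vector whose first $j$ entries are $\sigma_iW_i/2$ and whose other entries vanish. By summation by parts, $(\sigma_is/2)_{i\in I}$ is a convex combination of $S_0=0,S_1,\dots,S_{|I|}$.

If this combination is outside $E$, there is a first $j$ with $S_j\notin E$. The vector $S_j$ is the midpoint of $S_{|I|}$ and the vector obtained from it by reversing the signs after position $j$. So, given the first $j$ signs, $S_{|I|}\notin E$ with probability at least $1/2$. Therefore
$$\Pr\big((X_i,\sigma_is/2)_{i\in I}\text{ is not interpolable}\big)\le4(1-\pi_r(P)).$$

Given $I$, the points $X_i$, $i\in I$, are independent with a common distribution. Also $|I|\ge K(s/2)$ with probability at least $1/2$. The left side is thus at least $1/4$, and $\pi_r(P)\le15/16$. By (2.2), $m(P)\le11r$, which proves (3.2).

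Since $\vec Y'$ is a randomized predictor of $\vec Y$, noise of size $s$ implies $P(W\ge s)\ge1/4$. This gives the bound on $N(s)$. Finally, let $Y_1$ be uniform on $\{-s,s\}$ and independent of $X$, and let the other coordinates vanish. Every member of $\mathcal N_{1/2}(P)$ has noise of size $s$, so Theorem 3.1(2) gives the bound on $K(s)$. ∎

## 4. Smooth Functional Relations

Let $X$ take values in $\mathbb I^p$. Fix $\beta>0$ and $L\ge2$, and put $\ell=\lceil\beta\rceil-1$. Let $\mathcal H$ consist of the $\ell$ times differentiable functions whose partial derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. By the Arzelà–Ascoli theorem, the interpolable samples form a $\sigma$-compact set. Constants may now depend on $p,d,\beta,L$. Define
$$\gamma=\frac p{\beta+\min(\beta,1)} .$$

**Theorem 4.1.** *For $0<s\le1/2$,*
$$\frac{c\,s^{-\gamma}}{\log(1/s)}\le K(s)\le Cs^{-\gamma},\qquad \frac{c\,s^{-\gamma}}{\log^2(1/s)}\le N(s)\le Cs^{-\gamma}.$$
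*The interpolation test attains the upper bound on $N(s)$.*

*Proof.* The bounds on $K(s)$ are Claims 3 and 4. The rest follows from Theorem 3.5. ∎

Recovering $f$ to accuracy $s$ from noiseless data takes about $s^{-p/\beta}$ observations [16]. Noise is therefore detectable from polynomially fewer observations than are needed to learn the function to the same accuracy.

The gain comes from close pairs of observations whose polynomial trend has been removed. Aronow and Lopatto [17] and Dobriban et al. [18] used such pairs to estimate a variance bounded away from zero, with a design density bounded above and below. Claim 3 makes the idea work for every distribution of $X$.

We now return to $\delta$. Let $\mathcal B(\epsilon)$ be the set of distributions for which each $Y_i$ has a density bounded by $3$ and $\delta\le1-\epsilon$. No smoothness is imposed on these alternatives.

**Theorem 4.2.** *Let $0<\epsilon\le1/2$.*

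1. *The interpolation test detects $\mathcal B(\epsilon)$ from $C\epsilon^{-\max(\gamma,1)}$ observations if $\gamma\ne1$, and from $C\epsilon^{-1}\log(1/\epsilon)$ observations if $\gamma=1$.*
2. *If $0<a<\max(\gamma,1)$ and $\epsilon$ is small enough, no test on at most $\epsilon^{-a}$ observations detects $\mathcal B(\epsilon)$. This remains true if, under both hypotheses, $X$ has an unknown density with values in $[1/2,2]$.*

*Proof.* Let $P\in\mathcal B(\epsilon)$. By (2.1), (3.2) and Theorem 4.1,
$$\epsilon\le C\,\mathbb E\min(W,1)\le C\int_0^1\min\Big(1,\frac{s^{-\gamma}}{m(P)}\Big)\,ds .$$
The integral is $O(m(P)^{-1/\max(\gamma,1)})$, with an extra factor $\log(2m(P))$ when $\gamma=1$. This proves (1). Part (2) follows from Claim 5 with $n=\lfloor\epsilon^{-a}\rfloor$. ∎

For a scalar predictor, as in [3], and any $\beta>1/2$, a gap $1-\delta$ of order $1/n$ is thus detectable.

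## 5. Conclusion and Discussion

When the distribution of the predictor is unrestricted, checking for an exact fit is optimal up to one logarithmic factor among tests that withstand a fixed fraction of contamination. The function $H_\eta$ gives the exact order of the worst possible loss for every fraction up to $1/2$. For Hölder classes we obtained the minimax exponents, both for the size of the noise and for the measure $\delta$.

The general lower bound uses null distributions with atoms. Theorem 4.2 shows that, for Hölder classes, atoms are not responsible for the exponent. We have not determined the logarithmic factors in Section 4. We make no optimality claim when the distribution of $X$ is known, and we have not considered the cost of deciding whether a sample is interpolable.

## Appendix

**Claim 1.** *Let $0<\kappa<1$, $0\le\eta\le1/2$ and $m\ge C_\kappa H_\eta(n)$. For every $P$ there are random distributions*
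$$Q_0=\sum_{j=1}^m w_j\mathsf d_{Z_j},\qquad Q_1\in\mathcal N_\eta(P),$$
*with $\mathrm{TV}(\mathbb EQ_0^{\otimes n},\mathbb EQ_1^{\otimes n})\le\kappa$. Here the $Z_j$ are independent draws from $P$, and $(w_j)$ is an exchangeable probability vector independent of them.*

*Proof.* If $\eta n\le1$, take $w_j=1/m$ and $Q_1=P$. The distance is at most the probability of drawing an index twice, which is at most $n^2/(2m)$.

Suppose that $\eta n>1$. For a large constant $A$ depending on $\kappa$, put
$$N=An,\quad t=\frac\eta A,\quad k=\lceil A\log(2+\eta n)\rceil,\quad \lambda_*=\frac t{8k},\quad \lambda_i=\frac{i^2}{8k}\quad(0\le i\le k).$$
Lagrange interpolation at the nodes $0,1,4,\dots,k^2$ gives
$$\lambda_*^j=\sum_{i=0}^kl_i\lambda_i^j\quad(0\le j\le k),\qquad l_i=\prod_{0\le j\le k,\ j\ne i}\frac{t-j^2}{i^2-j^2},\tag{A.1}$$
where $0^0=1$. We have $l_0\ge1-2t\ge1/2$. For $i\ge1$,
$$|l_i|\le\frac{2t}{i^2}\,\frac{(k!)^2}{(k-i)!\,(k+i)!}=\frac{2t}{i^2}\prod_{j=1}^i\Big(1-\frac i{k+j}\Big)\le\frac{2t}{i^2}e^{-i^2/(2k)} .$$
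Set $a_*=Ne^{\lambda_*}$ and $a_i=Ne^{\lambda_i}l_i$. Then
$$a_*\le2N,\qquad a_0\ge N/2,\qquad\sum_{i\ge1}|a_i|\le4tN=4\eta n .\tag{A.2}$$

For $\lambda>0$, let $\Gamma(a,\lambda)$ be the random measure that puts mass $\lambda$ at each of a Poisson$(a/\lambda)$ number of independent draws from $P$. Let $\Gamma(a,0)=aP$. With independent summands, and with $a_i^\pm$ the positive and negative parts of $a_i$, define
$$\Gamma_0=\Gamma(a_*,\lambda_*)+\sum_{i\ge1}\Gamma(a_i^-,\lambda_i),\qquad\Gamma_1=a_0P+\sum_{i\ge1}\Gamma(a_i^+,\lambda_i).$$

A Poisson process with random intensity $\Gamma(a,\lambda)$ can be generated as follows. Independently for each $j\ge0$, take a Poisson number of independent draws from $P$, with mean $ae^{-\lambda}\lambda^j/(j+1)!$, and repeat each draw $j+1$ times. This also holds for $\lambda=0$.

For $\Gamma_0$ and $\Gamma_1$, these means differ by $N(\lambda_*^j-\sum_il_i\lambda_i^j)/(j+1)!$. By (A.1), the difference vanishes for $j\le k$. Two Poisson distributions differ in total variation by at most the difference of their means. The two processes are therefore at distance at most
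$$5tN\sum_{j>k}\frac{(k/8)^j}{j!}\le5\eta n\sum_{j>k}(e/8)^j\le5\eta n\,2^{-k}.$$

In both processes the mean for $j=0$ is at least $An$. So each has fewer than $n$ points with probability at most $4/A$. Given the intensity and a count of at least $n$, a random selection of $n$ points is an independent sample from the normalized intensity. Let $Q_0,Q_1$ be the normalizations of $\Gamma_0,\Gamma_1$, with $Q_0$ arbitrary if $\Gamma_0=0$. Their sample distributions are at distance at most $5\eta n2^{-k}+8/A$.

It remains to remove three exceptional events, each determined by the numbers of atoms.

- The measure $\Gamma_0$ vanishes with probability at most $e^{-N}\le1/A$.
- By (A.2), $\Gamma_0$ has on average at most $48kN/t=48A^2kn/\eta$ atoms. If $C_\kappa$ is large, it has more than $m$ with probability at most $1/A$.
- By (A.2) and Markov's inequality, $\Gamma_1-a_0P$ has mass greater than $\eta a_0$ with probability at most $8/A$. Otherwise $Q_1\ge(1-\eta)P$.

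On the first two events, replace $Q_0$ by the empirical distribution of $m$ draws from $P$. On the third, replace $Q_1$ by $P$. Complete the atoms of $Q_0$ to $m$ by independent draws of weight zero, and order them at random. The final distance is at most $5\eta n2^{-k}+18/A$, which is below $\kappa$ for large $A$. ∎

**Claim 2.** *Let $k\ge1$ and $r=2k+1$, and let $g$ be as in the proof of Theorem 3.2. If $T$ is Poisson with mean $\lambda$, then $\psi(\lambda)=\mathbb Eg(T)$ satisfies (3.1), and $\operatorname{Var}g(T)\le C9^k\psi(\lambda)$.*

*Proof.* The Laguerre polynomial $L_k(x)=\sum_j\binom kj(-x)^j/j!$ satisfies $xL_k''+(1-x)L_k'+kL_k=0$, and $|L_k(x)|\le e^{x/2}$ for $x\ge0$ [19]. Put $u(\lambda)=e^{-\lambda}L_k(2\lambda)$. Then $|u|\le1$ and $\psi=\lambda-(1-u)/r$, so $\lambda-2/r\le\psi\le\lambda$.

The differential equation gives
$$-u'(\lambda)=\frac1\lambda\int_0^\lambda(r-x)u(x)\,dx .$$
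Hence, on $[0,r]$, we have $|u'|\le r$ and $\psi$ is nondecreasing. On $[0,1/(2r)]$ we obtain in turn
$$u\ge\tfrac12,\qquad -u'\ge\tfrac r4,\qquad u\le1-\tfrac{r\lambda}4,\qquad -u'\le r\big(1-\tfrac{r\lambda}8\big),\qquad\psi\ge\tfrac{r\lambda^2}{16}.$$
On $[1/(2r),4/r]$, monotonicity gives $\psi\ge1/(64r)\ge\lambda/256$. For larger $\lambda$, we have $\psi\ge\lambda-2/r\ge\lambda/2$. This proves (3.1).

Since $g(0)=g(1)=0$ and $|g(j)-j|\le3^k$, the variance is at most $C9^k\min(\lambda,\lambda^2)\le C9^k\psi(\lambda)$. ∎

**Claim 3.** *For the Hölder class, $K(s)\le Cs^{-\gamma}$ when $0<s\le1/2$.*

*Proof.* Fix a distribution $\mu$ of $X$, with independent labels $\pm s$. If $\beta\le1$, partition $\mathbb I^p$ into $Cs^{-p/\beta}$ cubes on which every $f\in\mathcal H$ oscillates by less than $2s$. Two points in one cube with opposite labels prevent interpolation. The birthday bound and (2.2) finish this case.

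Let $\beta>1$. Let $\Phi(x)\in\mathbb R^D$ be the vector of monomials of degree at most $\ell$, and put $\nu=32D$. Take $m=\lceil As^{-\gamma}\rceil$ with $A$ large. Partition $\mathbb I^p$ into $M\le m/(16\nu)$ cubes of side $h\le Cm^{-1/p}$, and draw $m$ observations.

In a cube containing at least $\nu$ of them, let $z_1,\dots,z_\nu$ be the first $\nu$ design points. Call a point $x$ of this cube *good* if
$$\Phi(x)=\sum_{j\le\nu}b_j\Phi(z_j)\quad\text{for some }b\text{ with }\sum_jb_j^2\le1 .\tag{A.3}$$
The other cubes contain no good points.

*Most points are good.* Among any $\nu+1$ vectors in $\mathbb R^D$, at most $2D$ fail to be such a combination of the others. To see this, let $\Pi$ be the orthogonal projection onto the column space of the matrix with these rows. Its trace is at most $D$, so at most $2D$ diagonal entries exceed $1/2$. If $\Pi_{ii}\le1/2$, row $i$ is the combination of the others with coefficients $\Pi_{ij}/(1-\Pi_{ii})$. Their squares sum to $\Pi_{ii}/(1-\Pi_{ii})\le1$.

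By exchangeability, a new draw from $\mu$ lands in a cube with fewer than $\nu$ earlier points with probability at most $\nu M/(m+1)$. It therefore fails to be good with probability at most
$$\frac{\nu M}{m+1}+\frac{2D}{\nu+1}\le\frac18 .$$
So, with probability at least $3/4$, the good points have $\mu$-measure at least $1/2$.

*The good points fall into few classes.* The least norm solution $b(x)$ of (A.3) is a fixed linear function of $\Phi(x)$ in each cube. Its entries are thus polynomials of degree at most $\ell$. Consider these $\nu$ polynomials together with the $p$ coordinates of the cube rescaled to $\mathbb I^p$. Classify the good points by the signs of the differences between these functions and the numbers $i/J$, where $|i|\le J$.

By [20], $R\ge p$ polynomials of degree at most $\ell$ in $p$ variables take at most $(C\ell R/p)^p$ sign patterns in $\{-,0,+\}^R$. There are therefore at most $CMJ^p$ classes in total. With $J=\lfloor(c_1m)^{1/p}\rfloor$ and $c_1$ small, this is at most $m^2/8$.

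*Each class admits only one label.* Suppose that $f\in\mathcal H$ interpolates the first $m$ observations. In a cube, write $f=T+e$, where $T$ is a Taylor polynomial of degree $\ell$, $|e|\le Ch^\beta$ and $|\nabla e|\le Ch^{\beta-1}$. Then $|T(z_j)|\le s+Ch^\beta$. For $x,x'$ in one class, (A.3) gives
$$|f(x)-f(x')|\le\sum_j|b_j(x)-b_j(x')|\,|T(z_j)|+|e(x)-e(x')|\le\frac{C(s+h^\beta)}J .$$
This is at most $C(sm^{-1/p}+m^{-1/\gamma})$, which is less than $2s$ for large $A$.

Now draw $2m$ further observations, and suppose that the good points have measure at least $1/2$. With probability at least $1/2$, at least $m$ of the new points are good. Given this, two of them share a class with probability at least $1/2$, and their labels differ with probability $1/2$. Hence $\pi_{3m}\le1-3/32$, and (2.2) completes the proof. ∎

The last two claims use a smooth function $\phi$ that has compact support in $(0,1)^p$ and equals $1$ on $[1/4,3/4]^p$. For distinct $x_1,\dots,x_k\in\mathbb I^p$ they also use, as in [17], the polynomials
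$$\Lambda_i(x)=\prod_{j\ne i}\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2},$$
which satisfy $\Lambda_i(x_j)=1_{\{i=j\}}$.

Suppose that functions with compact support in $(0,1)^p$ have derivatives of order at most $\ell+1$ bounded by $B$. Placing rescaled copies of them in the cubes of a grid of side $h$ gives a function with Hölder constant at most $CBh^{-\beta}$.

**Claim 4.** *For the Hölder class, $K(s)\ge cs^{-\gamma}/\log(1/s)$ when $0<s\le1/2$.*

*Proof.* We may assume that $s$ is small. If $\beta\le1$, let $\mu$ be uniform on a grid of spacing $s^{1/\beta}$. Any labels $\pm s$ at distinct grid points extend to a member of $\mathcal H$ by McShane's extension theorem. The birthday bound gives $K(s)\ge cs^{-\gamma}$.

Let $\beta>1$ and let $m$ be large. Partition $\mathbb I^p$ into $M$ equal cubes, where $m\log m\le M\le Cm\log m$. Let $\mu$ be uniform on the union of the concentric cubes of half the side length, and draw $m$ observations.

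In a cube with rescaled points $x_1,\dots,x_k$ and labels $s\sigma_i$, interpolate by $s\phi\sum_i\sigma_i\Lambda_i$. Its derivatives of order at most $\ell+1$ are bounded by $sB$, where
$$B=C^k\sum_i\prod_{j\ne i}|x_i-x_j|^{-1}.$$

Take $q=p-1/\log m$. Since $\mathbb E|x-x_j|^{-q}\le C\log m$ for every $x$, we have $\mathbb E(B^q\mid k)\le C^k(\log m)^{k-1}$. The sum of $\mathbb EB^q$ over all cubes is therefore at most
$$M\sum_{k\ge1}\frac{(m/M)^k}{k!}\,C^k(\log m)^{k-1}\le Cm .$$
With probability greater than $1/2$, every cube has $B\le Cm^{1/p}$. The interpolant then has Hölder constant at most
$$CsM^{\beta/p}m^{1/p}\le Cs(m\log m)^{1/\gamma}.$$
This is at most $L$ when $m\log m\le cs^{-\gamma}$. ∎

**Claim 5.** *Let $a'>\min(1,1/\gamma)$. For large $n$, no test on $n$ observations detects $\mathcal B(n^{-a'})$, even if both hypotheses are restricted to design densities with values in $[1/2,2]$.*

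*Proof.* Let $U$ be the first coordinate of $X$. In all the constructions, $\vec Y=(Y_1,U,\dots,U)$.

First let $X$ be uniform and $Y_1=U$. Replacing $Y_1$, with probability $1/(4n)$, by an independent uniform variable changes the sample distribution by at most $1/4$. By (2.1), it gives $1-\delta\ge c/n$. This settles the case $a'>1$, so we may assume that $a'>1/\gamma$.

The remaining alternatives have the form $Y_1=U+v(X,\zeta)$, with $\zeta$ independent of $X$ and uniform on $[-1,1]$. For large $n$ they satisfy $|v|\le1/8$ and $|\partial v/\partial U|\le1/4$. A change of variables shows that the density of $Y_1$ is then at most $8/3$, and at least $2/5$ on $[1/8,7/8]$. Hence (2.1) gives
$$1-\delta\ge c\,\mathbb E\big[W1_{\{1/4\le U\le3/4\}}\big].\tag{A.4}$$

*The case $\beta\le1$.* Let $X$ be uniform, and take a grid whose side $h$ is a small multiple of $n^{-2/p}$. For each cube $S$, let $\phi_S$ be a $C/h$-Lipschitz function that equals $1$ on $S$ and vanishes outside the tripled cube. Under the null, put
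$$Y_1=U+c_0h^\beta\cos\Big(\sum_S\theta_S\phi_S(X)\Big),$$
with independent $\theta_S$ uniform on $[0,2\pi]$. This function belongs to $\mathcal H$ when $c_0$ is small.

With probability at least $3/4$, all design points are more than $3h$ apart in the maximum norm. Their phases are then independent and uniform modulo $2\pi$. On this event the responses have the same distribution as under $Y_1=U+c_0h^\beta\cos(\pi\zeta)$. By (A.4), this alternative has $1-\delta\ge cn^{-1/\gamma}$.

*The case $\beta>1$.* We hide the noise by perturbing the design density. This idea, and the use of product representations for it, come from [17].

Fix a small $\rho>0$ and an integer $k_0>1/\rho$. Constants may now depend on them. Take a grid of $M\asymp n^{1+\rho}$ cubes of side $h$, and put
$$\lambda=2n/M,\qquad r=n^{-1/p},\qquad t=n^{-\rho}r .$$
Let $T_\theta$ be the polynomial of degree less than $k_0$ with coefficient vector $\theta$, and let $\omega$ be a smooth compactly supported density for $\theta$. Write $\mathsf P(g,\theta,t)$ for the distribution of a Poisson process on $\mathbb I^p$ with intensity $\lambda g$ and marks $T_\theta(x_i)+t\zeta_i$, where the $\zeta_i$ are independent copies of $\zeta$.

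We will construct a signed measure $\nu$ on pairs $(g,\theta)$ with $3/4\le g\le5/4$ and $\theta\in\operatorname{supp}\omega$. It will have total mass zero and variation norm $o(1)$, and it will satisfy
$$\Big\|\int\big[\mathsf P(1,\theta,t)-\mathsf P(1,\theta,0)\big]\omega(\theta)\,d\theta-\int\mathsf P(g,\theta,0)\,d\nu\Big\|=o(1/M)\tag{A.5}$$
in variation norm.

*Step 1: expansion.* Given $k\le k_0$ points, adding the noise is the same as shifting $\theta$ by the coefficient vector $\xi$ of $t\sum_i\zeta_i\Lambda_i$. It thus replaces $\omega$ by $\mathbb E_\zeta\,\omega(\cdot-\xi)$.

Choose a smooth radial $\chi\ge0$, supported in $\{1/2\le|z|\le2\}$, with $\sum_{j\in\mathbb Z}\chi(2^jz)=1$ for $z\ne0$. Put $\chi_1=1$ and, for $k\ge2$,
$$\chi_k(x_1,\dots,x_k)=\sum\prod_{i<j}\chi\big((x_i-x_j)/r_{ij}\big).$$
The sum runs over symmetric arrays of powers of two with $r_{ij}\le2\sqrt p$ and $\prod_{j\ne i}r_{ij}\ge r$ for every $i$. It has $O((\log n)^{k^2})$ terms.

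We have $0\le\chi_k\le1$, and $|\xi|\le Cn^{-\rho}$ wherever $\chi_k\ne0$. Also $\chi_k=1$ unless $\prod_{j\ne i}|x_i-x_j|\le2^kr$ for some $i$. Markov's inequality for the negative moment of order $p(1-\rho/2)$ gives $\int(1-\chi_k)\le Cn^{-1+\rho/2}$.

For multi-indices with $1\le|\alpha|\le k_0$, define the symmetric functions $F_{k,\alpha}=\chi_k\,\mathbb E_\zeta(-\xi)^\alpha/\alpha!$, and put $F_{0,\alpha}=0$. Taylor's formula gives
$$\Big\|\mathbb E_\zeta\,\omega(\cdot-\xi)-\omega-\sum_\alpha F_{k,\alpha}\,\partial^\alpha\omega\Big\|_{L^1}\le2(1-\chi_k)+Cn^{-\rho(k_0+1)}.\tag{A.6}$$

*Step 2: product form.* Give a function on $(\mathbb I^p)^k$ the norm equal to the infimum of the variation norms of the measures whose Fourier transforms extend it. This norm is submultiplicative and finite on polynomials. For a smooth compactly supported $\varphi$, the norm of $\varphi((x_i-x_j)/r_{ij})$ is bounded independently of $r_{ij}$.

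In each term of $\chi_k$, we may replace $(x_i-x_j)/|x_i-x_j|^2$ by $r_{ij}^{-1}\varphi((x_i-x_j)/r_{ij})$, where $\varphi(z)=z/|z|^2$ on the support of $\chi$. After this replacement, each coefficient of $t\Lambda_i$ has norm at most $Ct/r$. Thus $F_{k,\alpha}$ has norm at most $C(\log n)^{k^2}n^{-\rho}=o(1)$.

Expanding into sines and cosines, we see that $F_{k,\alpha}$ is a signed mixture, of variation $o(1)$, of symmetrized products $v_1(x_1)\cdots v_k(x_k)$ with real $|v_i|\le1$.

*Step 3: design densities.* For such a product, consider
$$g=u\Big(1+\frac1{10k}\sum_i\sigma_iv_i\Big),$$
where the $\sigma_i$ are signs and $u$ runs over $k_0+1$ fixed points of $[0.9,1.1]$. Weight the signs by $\sigma_1\cdots\sigma_k$. Give the values of $u$ Vandermonde weights whose $j$th moment is $1_{\{j=k\}}$ for $0\le j\le k_0$. The weighted sum of $g(x_1)\cdots g(x_j)$ vanishes for these $j\ne k$. For $j=k$ it is a fixed nonzero multiple of the symmetrized product.

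Mix over the products, sum over $k$, and multiply by the bounded factor $e^{\lambda(\int g-1)}$. This gives signed measures $\nu_\alpha$ of variation $o(1)$ with
$$\int e^{-\lambda\int g}\prod_{i\le k}g(x_i)\,\nu_\alpha(dg)=e^{-\lambda}F_{k,\alpha}(x_1,\dots,x_k)\qquad(0\le k\le k_0).$$
Put $\nu=\sum_\alpha\nu_\alpha(dg)\,\partial^\alpha\omega(\theta)\,d\theta$. Its total mass is zero because each $\partial^\alpha\omega$ integrates to zero.

On configurations of $k$ points, the Poisson process has density $\lambda^ke^{-\lambda\int g}\prod_ig(x_i)/k!$. By (A.6), the left side of (A.5) is therefore at most
$$C\big(\lambda^{k_0+1}+\lambda^2n^{-1+\rho/2}+n^{-\rho(k_0+1)}\big)=o(1/M),$$
where the first term accounts for configurations of more than $k_0$ points.

*Step 4: the two priors.* Choose parameters independently in each cube. Under the null, use the normalization of $\mathsf d_1\otimes\omega+\nu^+$, with no noise. Under the alternative, use the normalization of $\mathsf d_1\otimes\omega+\nu^-$, with noise $t$ on the first component only. The two normalizing constants are equal.

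In a cube with rescaled coordinate $x$, put
$$Y_1=U+c_0h^\beta\phi(x)\big(T_\theta(x)+t\zeta\big),$$
omitting $t\zeta$ where there is no noise. For small $c_0$, the null functions belong to $\mathcal H$. Let the design density be proportional to the function $g$ assembled from the cubes. Its values lie in $[3/5,5/3]$.

By (A.5), the two marked Poisson processes with intensity $2ng$ are at distance $o(1)$. Each has at least $n$ points with probability tending to one. As in Claim 1, the two mixtures of samples of size $n$ are also at distance $o(1)$.

Under the alternative prior, at least $99\%$ of the cubes are noisy with probability tending to one. Then (A.4) gives
$$1-\delta\ge ch^\beta t\ge cn^{-1/\gamma-\rho(1+\beta/p)},$$
which exceeds $n^{-a'}$ when $\rho$ is small and $n$ is large. ∎
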